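# Characterizing Uniform Convergence in Quantum Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the expectations of all functions in a class can be estimated with $q$ calls to a quantum circuit that generates the data, and to its inverse. With ordinary samples the error is controlled by the Rademacher complexity, which is an average over signs. We show that the optimal quantum error is obtained by replacing this average with a minimum, that is, by the combinatorial discrepancy of the class. The characterization holds for every bounded class, up to powers of $\log q$ that do not depend on the class or on the size of its domain. The estimator uses one part of the data to learn a feature map, reads out the mean of the features coherently, and estimates the remainder on a fresh sample. As a consequence, uniform accuracy $\varepsilon$ over any class of fixed VC dimension $d\ge2$ takes $\widetilde O(\varepsilon^{-2d/(d+1)})$ queries, and this exponent is exact for halfspaces in $\mathbb R^d$.

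## 1 Introduction

Uniform convergence is a basic tool of learning theory. Once the risks of all hypotheses in a class have been estimated to accuracy $\varepsilon$, one can minimize risk, impose constraints or compare two populations without returning to the data. With independent observations, the accuracy is described by the VC dimension (Vapnik and Chervonenkis, 1971) and more generally by the Rademacher complexity (Bartlett and Mendelson, 2002). A quantum computer that can run the data generator forwards and backwards estimates a single expectation with about $1/\varepsilon$ calls instead of $1/\varepsilon^2$ (Brassard et al., 2002). The same access speeds up realizable PAC learning (Salmon et al., 2024), whereas quantum examples alone, or forward calls alone, do not (Arunachalam and de Wolf, 2018; Isogai et al., 2026). However, an ordinary sample can be reused for every hypothesis, and a quantum estimate cannot.

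Earlier studies determined the cost of estimating many expectations in particular geometries. Heinrich (2004) found essentially no speedup for means in high-dimensional $L_p$ spaces. Van Apeldoorn (2021) obtained the rates for a probability vector in the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, and raised the problem of estimating its image under a given matrix. This is uniform convergence over the rows of the matrix. Cornelissen et al. (2022) settled mean estimation in the Euclidean norm. Their work and that of Huggins et al. (2022) give $\widetilde O(\sqrt M/\varepsilon)$ queries for $M$ bounded functions, a bound refined by van Apeldoorn et al. (2023). Applied to an $\varepsilon$-net, the $\sqrt M/\varepsilon$ bound is no better than sampling even for halfplanes. To our knowledge, no quantity was known to determine the quantum rate for a general class.

The purpose of this paper is to identify that quantity. For every bounded class $\mathcal F$, suitably centered, we prove that the optimal error with $q$ queries equals
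$$
\frac1q\,\max_{|S|\le q}\ \min_{\sigma\in\{\pm1\}^S}\ \sup_{f\in\mathcal F}\Big|\sum_{z\in S}\sigma_zf(z)\Big|
$$
up to powers of $\log q$. Since every norm is a supremum of linear functions, the result also covers quantum mean estimation for any bounded set of vectors in any norm.

Discrepancy is known to control coreset sizes (Karnin and Liberty, 2019) and the error of private query release (Nikolov et al., 2013), and it is closely tied to factorization through Euclidean space (Dadush et al., 2018). The difficulty here is that discrepancy supplies a factorization only for points already seen, while a quantum query involves all unseen points at once. Nikolov et al. (2026) extend factorizations to new vectors online in the case of the $\gamma_2$ norm of a matrix. We need an extension for arbitrary norms with no loss in the dimension, and we obtain it by sample splitting and bagging.

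Section 2 sets up the model and states the results that we quote. Section 3 develops the two components of the estimator. Section 4 combines them and gives the lower bound. Section 5 works out examples, and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Preliminaries and Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for operator norms. Logarithms are natural, and $c,C$ denote positive absolute constants unless stated otherwise. Inside expectations, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Assumption 1 (Bounded class).** The domain $Z$ is finite, and $\mathcal F$ is a known family of real functions on $Z$ with $0<\sup_{f,z}|f(z)|<\infty$.

Finiteness serves only to store a point in a register. None of our bounds depends on $|Z|$. For a signed measure $\nu$ on $Z$, put $\nu f=\sum_z\nu(z)f(z)$ and $\|\nu\|=\sup_{f\in\mathcal F}|\nu f|$. Identifying measures at distance zero gives a normed space $B$, in which $\delta_z$ denotes the point mass at $z$.

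**Assumption 2 (Quantum source).** The unknown distribution $P$ is given by a unitary $U$ with $U|0\rangle=\sum_z\sqrt{P(z)}\,|z\rangle|g_z\rangle$, where the $|g_z\rangle$ are arbitrary unit vectors. A query is one application, possibly controlled, of $U$ or $U^\dagger$.

One query followed by a measurement gives an ordinary sample. Operations that do not involve $U$ are free. Let $e_q$ be the infimum of those $\varepsilon$ for which some estimator with at most $q$ queries returns a distribution $\widehat P$ with $\Pr(\|\widehat P-P\|\le\varepsilon)\ge2/3$, for every $P$ and every source of $P$.

Two stronger forms of access are common. A *clean source* has no register $|g_z\rangle$. A *data-set oracle* for a list $y\in Z^M$ maps $|t\rangle|z\rangle$ to $|t\rangle|z+y_t\rangle$, with $Z$ viewed as a cyclic group. In that case $P$ is the empirical distribution of the list, whose length $M$ is arbitrary. Querying a uniform superposition gives a source of $P$.

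The discrepancy of $\mathcal F$ on $m$ points is
$$
D_m=\max_{S\subseteq Z,\ |S|\le m}\ \min_{\sigma\in\{\pm1\}^S}\Big\|\sum_{z\in S}\sigma_z\delta_z\Big\|.
$$
It is nondecreasing in $m$, and $D_1=\sup_{f,z}|f(z)|$. Repeated points can be cancelled in pairs. Hence any list of at most $m$ vectors from $\{\delta_z:z\in Z\}\cup\{0\}$ has a signed sum of norm at most $D_m$.

For a linear map $A:\mathbb R^k\to B$, let $\ell(A)=(\mathbb E\|A\xi\|^2)^{1/2}$, where $\xi$ is standard Gaussian. For a matrix $Q$ and a vector $\sigma$ of random signs, we use the standard inequalities
$$
\|A\|_{\rm op}\le\ell(A),\qquad \ell(AQ)\le\ell(A)\|Q\|_{\rm op},\qquad \mathbb E\|A\sigma\|^2\le\tfrac\pi2\,\ell(A)^2.\tag{1}
$$
We also rely on three published results.

**Fact 1 (Dadush et al., 2018).** There is an absolute constant $C_0\ge1$ with the following property. Let $a_1,\dots,a_m$ be vectors in a normed space such that every sublist has a signed sum of norm at most $D$. Then $a_i=Av_i$ for some $v_i\in\mathbb R^m$ with $|v_i|\le1$ and some linear map $A$ with $\ell(A)\le C_0(1+\log m)^{5/2}D$.

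**Fact 2 (Low and Chuang, 2019; Gilyén et al., 2019).** Let $O$ be a unitary whose block $(\langle0|\otimes I)O(|0\rangle\otimes I)$ is a Hermitian matrix $H$. For $\tau\ge1$ and $\eta\in(0,1/2)$, there is a circuit with at most $C(\tau+\log(1/\eta))$ controlled uses of $O$ and $O^\dagger$ whose corresponding block is within $\eta$ of $e^{i\tau H}$ in operator norm.

**Fact 3 (Tropp, 2012).** For symmetric $k\times k$ matrices $X_j$ with $\|\sum_jX_j^2\|_{\rm op}\le v$ and for $t>0$, we have $\Pr\{\lambda_{\max}(\sum_j\sigma_jX_j)\ge t\}\le k\,e^{-t^2/(2v)}$.

## 3 Estimation by Phase Readout and Sample Splitting

We first show that bounded Euclidean features can be averaged with Gaussian noise of order $1/n$ in each coordinate. We then learn features that leave only a small remainder.

### 3.1 A Gaussian Phase Readout

The next lemma is a Gaussian version of the multivariate estimator of Cornelissen et al. (2022), which builds on the gradient algorithm of Jordan (2005). Gaussian noise lets us control the error in any norm.

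**Lemma 1 (Gaussian readout).** *Let $u:Z\to\mathbb R^N$ be known, with $|u(z)|\le L$ for all $z$, and let $n\ge2$. With at most $Cn\sqrt{\log n}$ queries, one can produce a vector $Y$ whose law is within total variation distance $1/10$ of $\mathcal N\big(Pu,(L/2n)^2I_N\big)$.*

If $\delta_z=Au(z)$ for all $z$, then $AY$ estimates $P$ with error of order $L\,\ell(A)/n$. Fact 1 provides such a factorization, but its cost is governed by $D_{|Z|}$. For halfplanes this can be a power of $|Z|$. We therefore adapt the factorization to $P$ and allow a remainder.

### 3.2 A Sample-Splitting Decomposition

Fix $n\ge2$ and set
$$
J=\lceil\log_2(n+1)\rceil,\quad \lambda=48\log(2n),\quad \gamma=C_0(1+\log 2n)^{5/2}D_{2n},\quad L=60J^2\sqrt\lambda .
$$
For a fixed function $r:Z\to B$, define
$$
R(r)=\Big(\mathbb E\Big\|\sum_{j=1}^n\sigma_jr(z_j')\Big\|^2\Big)^{1/2},
$$
where $z_1',\dots,z_n'$ are fresh independent draws from $P$. By symmetrization, the mean of $r$ over $n$ samples estimates $Pr$ with expected error at most $2R(r)/n$.

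One stage of the procedure takes a subset $Z'\subseteq Z$ and a weight $\kappa\ge\gamma^2/n$. Put $b(z)=\delta_z\mathbf 1\{z\in Z'\}$. The stage uses two independent splits of the data.

The first split $z_1,\dots,z_n$ selects a linear map. By Fact 1, write $b(z_i)=Av_i$ with $A:\mathbb R^n\to B$, $\ell(A)\le\gamma$ and $|v_i|\le1$. We take $v_i=0$ when $z_i\notin Z'$. Equip $B\times\mathbb R^n$ with the norm
$$
\|(x,w)\|_*^2=\|x-Aw\|^2+\kappa|w|^2 .
$$
For $x\in B$, let $w(x)$ minimize this expression over $w$, and put $K(x)=\|(x,w(x))\|_*$. The minimizer is unique by strict convexity, so $w(-x)=-w(x)$. The following lemma shows that a signed sum of fresh points has a cheap decomposition.

**Lemma 2 (Decomposition of a sum).** *Let $X=\sum_{j=1}^n\sigma_jb(z_j')$. Averaging over $X$ and the first split,*
$$
\mathbb E K(X)^2\le2\lambda\gamma^2+3\kappa nP(Z').
$$

The map $w$ is nonlinear, so Lemma 2 does not yet assign features to individual points. For this we use a second split, consisting of $2n$ points $z_{j,1},z_{j,2}$ for $j\le n$. Given these points, let $\zeta_1,\dots,\zeta_n$ be independent, with $\zeta_j$ uniform on the four choices $\pm b(z_{j,1}),\pm b(z_{j,2})$. Define
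$$
u^{(j)}(z)=\mathbb E_\zeta\, w\Big(b(z)+\sum_{i\ne j}\zeta_i\Big),\qquad u(z)=\frac1n\sum_{j=1}^nu^{(j)}(z).\tag{2}
$$
This is a form of bagging (Breiman, 1996). It can be evaluated at every $z\in Z$ without knowing $P$.

**Lemma 3 (Linearization by bagging).** *Fix the first split. Averaging over the second split on the left and over $X$ on the right,*
$$
\mathbb E\big[R(b-Au)^2+\kappa n\,P|u|^2\big]\le576J^4\,\mathbb EK(X)^2 .
$$

The proof adapts the interpolation idea behind Pisier's logarithmic bound on the Rademacher projection (Pisier, 1989). Having two candidates in each position makes the interpolation bounded on a complex disc around the point at which no fresh data are used.

*Proof.* Put $\Lambda^2=\mathbb EK(X)^2$. Give $Z\times\{\pm1\}$ the product of $P$ and the uniform law. For a function $g$ on this space, let $\bar g(z)=\{g(z,1)+g(z,-1)\}/2$. For $s\in\mathbb C$, define
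$$
(T_sg)(y_1,y_2,z',\sigma)=(1-s)\,\frac{\bar g(y_1)+\bar g(y_2)}2+s\,g(z',\sigma),
$$
where $y_1,y_2,z'\sim P$ and $\sigma$ are independent.

The operator $T_s$ fixes constants and preserves mean zero. If a complex-valued $g$ has mean zero, independence gives
$$
\mathbb E|T_sg|^2\le\big(\tfrac12|1-s|^2+|s|^2\big)\,\mathbb E|g|^2 .
$$
For $|s|\le1/3$ the factor is at most $8/9+1/9=1$. On this disc, $T_s$ is therefore a contraction between $L^2$ spaces, and so is its tensor power $T_s^{\otimes n}$.

View $(X,w(X))$ as a function of $n$ signed points. Apply $T_s^{\otimes n}$ to it, with arguments $(z_{j,1},z_{j,2},z_j',\sigma_j)$ in position $j$. The result is a polynomial in $s$ with real random coefficients,
$$
\Phi(s)=\Big(sX,\ \sum_{k=0}^ns^kW_k\Big).
$$
We need three of its properties.

First, let $s\in[0,1]$. In each position, choose $\sigma_jb(z_j')$ with probability $s$ and $\zeta_j$ otherwise. The sum $\widetilde X$ of the chosen vectors has the same law as $X$, and $\Phi(s)$ is a conditional expectation of $(\widetilde X,w(\widetilde X))$. Jensen's inequality gives $\mathbb E\|\Phi(s)\|_*^2\le\Lambda^2$.

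Second, $\mathbb E|w(X)|^2\le\Lambda^2/\kappa$. The contraction property and Cauchy's estimate on the circle $|s|=1/3$ give
$$
(\mathbb E|W_k|^2)^{1/2}\le3^k\Lambda/\sqrt\kappa .
$$

Third, differentiating the tensor product at $s=0$ gives
$$
W_1=\sum_j\Big\{\mathbb E_\zeta w\Big(\sigma_jb(z_j')+\sum_{i\ne j}\zeta_i\Big)-\mathbb E_\zeta w\Big(\sum_i\zeta_i\Big)\Big\}=\sum_j\sigma_ju^{(j)}(z_j'),
$$
because $w$ is odd and the $\zeta_i$ are symmetric.

Since $\|A\|_{\rm op}^2\le\gamma^2\le n\kappa$, we have $\|(0,w)\|_*\le\sqrt{(n+1)\kappa}\,|w|$. For $s\in[0,1/6]$, the terms of $\Phi$ of degree above $J$ thus have total $L^2(\|\cdot\|_*)$ norm at most $2^{-J}\sqrt{n+1}\,\Lambda\le\Lambda$. The truncation of $\Phi$ to degree $J$ has norm at most $2\Lambda$ on this interval.

Markov's polynomial inequality states that $|p'(0)|\le12J^2\max_{[0,1/6]}|p|$ for real polynomials of degree at most $J$. Applying a norming functional extends it to polynomials with coefficients in any normed space. Hence
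$$
\mathbb E\Big\|\sum_j\sigma_j\big(b(z_j'),u^{(j)}(z_j')\big)\Big\|_*^2=\mathbb E\|\Phi'(0)\|_*^2\le(24J^2\Lambda)^2 .
$$
The pairs $(z_j',\sigma_j)$ are exchangeable and independent of the second split. The bound therefore survives any cyclic shift of the functions $u^{(j)}$. Averaging the $n$ shifts replaces each $u^{(j)}$ by $u$, and by convexity the bound still holds. Finally, expand $\|\cdot\|_*^2$ and use $\mathbb E|\sum_j\sigma_ju(z_j')|^2=nP|u|^2$ for fixed $u$. $\square$

Lemma 3 bounds the features on average, while Lemma 1 needs a bound at every point. We pass the points with large features to a further stage.

> **Algorithm 1: Sample-splitting decomposition**
>
> **Input:** $3nJ$ independent samples from $P$.
>
> 1. Set $Z_0=Z$.
> 2. For $l=0,\dots,J-1$, run one stage on fresh samples with $Z'=Z_l$ and $\kappa=2^l\gamma^2/n$. Call the resulting maps $A_l$ and $u_l$. Set $Z_{l+1}=\{z\in Z_l:|u_l(z)|>L\}$.
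>
> **Output:** the linear map $\mathbf A(w_0,\dots,w_{J-1})=\sum_lA_lw_l$, the features $\mathbf u(z)=\big(u_l(z)\mathbf 1\{z\in Z_l\setminus Z_{l+1}\}\big)_{l<J}$, and the remainder $r(z)=\delta_z-\mathbf A\mathbf u(z)$.

**Theorem 1 (Learned decomposition).** *Under Assumption 1, for every $P$, the output of Algorithm 1 satisfies*
$$
\ell(\mathbf A)\le J\gamma,\qquad \max_z|\mathbf u(z)|\le L,\qquad \mathbb E\,R(r)\le2J\gamma L .
$$

Theorem 1 is entirely classical. The features are defined on the whole domain, yet the bounds involve only the discrepancy of $2n$ points.

## 4 A Combined Estimator

The decomposition gives $P=\mathbf A(P\mathbf u)+Pr$ in $B$. We estimate the first term by Lemma 1 and the second by a sample mean. Let $Y$ be the readout for $\mathbf u$, let $z_1',\dots,z_n'$ be fresh samples, and put
$$
\widetilde P=\mathbf AY+\frac1n\sum_{j=1}^nr(z_j').\tag{3}
$$
The combined estimator $\widehat P$ is a probability distribution nearest to $\widetilde P$ in $B$.

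**Theorem 2 (Error of the combined estimator).** *Under Assumptions 1–2, for every $q\ge2$,*
$$
e_q\le C\,\frac{D_q\log^7q}{q}.
$$

The next theorem shows that no estimator does substantially better. Write $\operatorname{osc}(\mathcal F)=\sup_f(\max f-\min f)$.

**Theorem 3 (Lower bound).** *Under Assumptions 1–2, for every $q\ge2$,*
$$
e_q\ge\frac cq\,\max\Big\{\frac{D_q-D_1}{\log q},\ \operatorname{osc}(\mathcal F)\Big\}.
$$
*The same bound holds for estimators that are promised a clean source, and for estimators that are given a data-set oracle.*

Adding a constant to a function does not change the estimation problem. We may therefore center the class so that $\min f\le0\le\max f$ for each $f$. Then $D_1\le\operatorname{osc}(\mathcal F)$, and Theorems 2 and 3 give the characterization
$$
c\,\frac{D_q}{q\log q}\ \le\ e_q\ \le\ C\,\frac{D_q\log^7q}{q}.\tag{4}
$$
It holds in all three access models, so these models have the same power for this problem up to logarithms.

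## 5 Examples

For a class on an infinite domain, we define $e_q$ and $D_q$ as suprema over finite subdomains. In this section, constants may depend on the fixed parameters $d$ and $s$, and tildes hide logarithmic factors.

Two known rates follow at once. For all $\{\pm1\}$-valued functions on $k\ge2$ points, $D_q=\min(q,k)$. This gives the $\widetilde\Theta(k/\varepsilon)$ query complexity of van Apeldoorn (2021) for total variation. For unit linear functionals on the Euclidean unit ball of $\mathbb R^k$, $D_q$ is of order $\sqrt{\min(q,k)}$. This gives the transition at $q=k$ found by Cornelissen et al. (2022).

For set systems, we can insert known discrepancy bounds. Let $d\ge2$. Matoušek (1995) proved $D_q=O(q^{1/2-1/(2d)})$ whenever the class induces $O(m^d)$ subsets on $m$ points. This covers classes of VC dimension $d$ and halfspaces in $\mathbb R^d$. Alexander (1990) proved the matching lower bound for halfspaces. For axis-parallel boxes, $D_q=O(\log^{d-1/2}q)$ (Nikolov, 2017).

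Our results also apply to classes of infinite pseudo-dimension, such as the following one.

**Lemma 4 (Hölder classes).** *For the unit Hölder ball of order $s>0$ on $[0,1]^d$ and $q\ge2$,*
$$
c\,q^{1-s/d}\le D_q\le C\max(1,q^{1-s/d})\log q .
$$

Theorems 2 and 3 now give the last column of Table 1. The classical Hölder rate is discussed in Liang (2021).

**Table 1.** Optimal uniform error with $q$ samples or $q$ queries.

| Class | Ordinary samples | Quantum queries |
|---|---|---|
| Any class of VC dimension $d\ge2$ | $\Theta(q^{-1/2})$ | $\widetilde O(q^{-1/2-1/(2d)})$ |
| Halfspaces in $\mathbb R^d$, $d\ge2$ | $\Theta(q^{-1/2})$ | $\widetilde\Theta(q^{-1/2-1/(2d)})$ |
| Axis-parallel boxes in $\mathbb R^d$ | $\Theta(q^{-1/2})$ | $\widetilde\Theta(q^{-1})$ |
| Hölder ball of order $s$ on $[0,1]^d$ | $\widetilde\Theta(q^{-\min(1/2,\,s/d)})$ | $\widetilde\Theta(q^{-\min(1,\,s/d)})$ |

Thus every class of fixed VC dimension admits a polynomial improvement over $1/\varepsilon^2$, and halfspaces need $\widetilde\Theta(\varepsilon^{-2d/(d+1)})$ queries. For Hölder classes, a polynomial speedup exists exactly when $s>d/2$, and it is quadratic when $s\ge d$.

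If $\mathcal F$ is a class of losses, minimizing $\widehat Pf$ gives excess risk at most $2\|\widehat P-P\|$. The upper bounds therefore carry over to agnostic learning. We do not claim that they are optimal for that task, which asks only for a minimizer.

## 6 Conclusions

We have determined the quantum rate of uniform convergence for every bounded function class, up to powers of the logarithm of the number of queries. Theorem 1 learns bounded features from ordinary samples, Theorem 2 turns them into an estimator whose error is the discrepancy divided by the number of queries, and Theorem 3 shows that this error is necessary even with stronger access to the data.

The analysis counts queries only, and evaluating the features in (2) may take exponential time. Efficient implementations for particular classes, and the correct logarithmic factors in (4), remain open.

## Appendix

Appendix A derives the three theorems. Appendix B proves Lemmas 1, 2 and 4.

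## A Proofs for Main Theorems

### A.1 Proof for Theorem 1

The bound on $\ell(\mathbf A)$ follows from the triangle inequality. At most one block of $\mathbf u(z)$ is nonzero, and that block has norm at most $L$.

We show by induction that $\mathbb EP(Z_l)\le2^{-l}$, which is clear for $l=0$. Let $b_l(z)=\delta_z\mathbf 1\{z\in Z_l\}$. Apply Lemmas 2 and 3 conditionally on the earlier stages, and take expectations. Since $\kappa n=2^l\gamma^2$, the induction hypothesis gives
$$
\mathbb E\big[R(b_l-A_lu_l)^2+2^l\gamma^2P|u_l|^2\big]\le576J^4(2\lambda+3)\gamma^2\le\tfrac12L^2\gamma^2 .
$$
It follows that $\mathbb EP(Z_{l+1})\le\mathbb EP|u_l|^2/L^2\le2^{-l-1}$, which completes the induction. It also follows that $\mathbb ER(b_l-A_lu_l)\le L\gamma$.

The remainder can be written as
$$
r=\sum_{l<J}(b_l-A_lu_l)\mathbf 1_{Z_l\setminus Z_{l+1}}+b_J .
$$
The functional $R$ is a seminorm. Multiplication by an indicator does not increase it, by Jensen's inequality over the signs of the deleted terms.

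For the last term, put $p=P(Z_J)$. The number of fresh points in $Z_J$ is binomial, with second moment at most $np+(np)^2$. Hence $R(b_J)\le D_1(\sqrt{np}+np)$. Since $\mathbb E\,np\le n2^{-J}\le1$, we obtain $\mathbb ER(b_J)\le2D_1\le2\gamma$. Altogether, $\mathbb ER(r)\le JL\gamma+2\gamma\le2J\gamma L$. $\square$

### A.2 Proof for Theorem 2

By (3),
$$
\|\widetilde P-P\|\le\|\mathbf A(Y-P\mathbf u)\|+\Big\|\frac1n\sum_jr(z_j')-Pr\Big\| .
$$
Condition on the output of Algorithm 1. If $Y$ had exactly the Gaussian law in Lemma 1, the first term would have second moment at most $(J\gamma L/2n)^2$. For the actual $Y$, it therefore exceeds $5J\gamma L/n$ with probability at most $1/100+1/10$.

By symmetrization and Theorem 1, the second term has unconditional expectation at most $4J\gamma L/n$. It exceeds $40J\gamma L/n$ with probability at most $1/10$. Passing from $\widetilde P$ to $\widehat P$ at most doubles the error. With probability greater than $2/3$, then,
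$$
\|\widehat P-P\|\le\frac{90J\gamma L}n\le C\,\frac{D_{2n}\log^6n}{n}.
$$

The number of queries is at most $3nJ+n+Cn\sqrt{\log n}\le C_1n\log n$, for an absolute constant $C_1\ge3$. Take $n=\lfloor q/(C_1\log q)\rfloor$. If $n\ge2$, the estimator makes at most $q$ queries and $2n\le q$, so the theorem follows. If $n<2$, then $q<2C_1\log q$. In that case any fixed distribution has error at most $2D_1\le4C_1D_q(\log q)/q$. $\square$

### A.3 Proof for Theorem 3

We combine the polynomial method (Beals et al., 2001) with partial coloring (Beck, 1981). Suppose that an estimator with $q$ queries has error at most $\varepsilon>0$ with probability at least $2/3$, either for all clean sources or for all data-set oracles. The first case includes estimators that work for all sources.

**Claim.** *Let $1\le k\le q$, and let $z_1,z_1',\dots,z_k,z_k'$ be distinct points. There is $\chi\in\{-1,0,1\}^k$ with more than $k/10$ nonzero entries such that*
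$$
\Big\|\sum_i\chi_i(\delta_{z_i}-\delta_{z_i'})\Big\|\le4000\,q\varepsilon .
$$

*Step 1: a family of inputs.* For $\theta\in\mathbb R^k$, define
$$
P_\theta(z_i)=\frac{1+\sin2\theta_i}{2k},\qquad P_\theta(z_i')=\frac{1-\sin2\theta_i}{2k}.
$$

In the case of clean sources, let $U_0$ prepare the uniform superposition of the $2k$ points. Let $U_\theta$ be $U_0$ followed by a rotation through $-\theta_i$ in the plane of $|z_i\rangle,|z_i'\rangle$, for each $i$. This is a clean source of $P_\theta$ whenever $\max_i|\theta_i|\le\pi/4$, and the estimator can be run on it for every $\theta$.

In the case of data sets, run the estimator on a list of $M$ independent draws from $P_\theta$. Choose $M$ so large that the empirical distribution is within $\varepsilon$ of $P_\theta$ with probability at least $0.99$, for all $\theta$.

Put $\alpha=k/(500q)$. In both cases,
$$
\Pr\nolimits_{\alpha x}\big(\|\widehat P-P_{\alpha x}\|\le2\varepsilon\big)\ge0.65\qquad\text{for all }x\in\{\pm1\}^k.\tag{5}
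$$

*Step 2: approximation by low-degree polynomials.* Let $g$ be a function of the output with $|g|\le1$, and put $G(\theta)=\mathbb E_\theta\, g(\widehat P)$. After deferring measurements, we see that $G$ is a trigonometric polynomial whose frequency vectors have $\ell_1$ norm at most $4q$. For clean sources, this holds because each entry of $U_\theta$ is affine in the numbers $\cos\theta_i$ and $\sin\theta_i$. For data sets, the expectation of $g$ given the list is a sum of functions of at most $2q$ entries each. Thus $G$ is a polynomial of degree at most $2q$ in the numbers $\sin2\theta_i$.

For $x\in\{\pm1\}^k$, the function $t\mapsto G(tx)$ is a trigonometric polynomial of degree at most $4q$, bounded by one. Bernstein's inequality bounds its $j$th derivative by $(4q)^j$. Take $j=\lfloor k/10\rfloor+1$, and let $G_0$ be the Taylor polynomial of $G$ at zero of degree $j-1$. Then
$$
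|G(\alpha x)-G_0(\alpha x)|\le\frac{(4q\alpha)^j}{j!}\le\Big(\frac{4eq\alpha}j\Big)^j\le\frac{40e}{500}<\frac14 .\tag{6}
$$
The polynomials of degree at most $k/10$ on $\{\pm1\}^k$ form a space of dimension
$$
N_k=\sum_{i\le k/10}\binom ki\le2^{0.47k}.
$$

*Step 3: a packing bound.* Let $x^1,\dots,x^N$ be a maximal family in $\{\pm1\}^k$ for which the distributions $P_{\alpha x^a}$ are pairwise more than $4\varepsilon$ apart. Suppose that $N>N_k$. Then there are numbers $c_a$ with $\sum_a|c_a|=1$ such that $\sum_ac_ap(x^a)=0$ for every polynomial $p$ of degree at most $k/10$.

The closed balls of radius $2\varepsilon$ around the $P_{\alpha x^a}$ are disjoint. Let $g$ equal $\operatorname{sign}(c_a)$ on the $a$th ball and zero elsewhere. By (5), $\sum_ac_aG(\alpha x^a)\ge0.65-0.35=0.3$. By (6), the same sum is less than $1/4$. This contradiction shows that $N\le N_k$.

*Step 4: a partial coloring.* By maximality, each $P_{\alpha x}$ is within $4\varepsilon$ of one of the $N$ centers. Some center therefore serves at least $2^k/N_k>N_k$ sign vectors. A Hamming ball of radius $k/10$ has $N_k$ elements, so two of these vectors, $x$ and $x'$, differ in more than $k/10$ coordinates. With $\chi=(x-x')/2$,
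$$
\frac{\sin2\alpha}{k}\Big\|\sum_i\chi_i(\delta_{z_i}-\delta_{z_i'})\Big\|=\|P_{\alpha x}-P_{\alpha x'}\|\le8\varepsilon .
$$
Since $\sin2\alpha\ge\alpha$, the claim follows.

*Step 5: conclusion.* The claim with $k=1$ gives $\operatorname{osc}(\mathcal F)\le4000q\varepsilon$. Now take any set of at most $q$ points and group them into pairs, leaving at most one point over. Apply the claim repeatedly to the pairs that have not yet received a nonzero sign. Each round signs more than a tenth of them, so at most $10\log q$ rounds are needed. Give the leftover point either sign. The triangle inequality yields
$$
D_q\le D_1+40000\,q\varepsilon\log q .
$$
Taking the infimum over admissible $\varepsilon$ proves the theorem. $\square$

## B Proofs for Lemmas

### B.1 Proof for Lemma 1

Rescale so that $L=1$, and put $\eta=10^{-3}$. Let $\omega\sim\mathcal N(0,n^2I_N)$, and let $\psi$ be the square root of its density. Choose a function $[\omega]$ of $\omega$ that takes finitely many values, each with positive probability, and satisfies $\mathbb E|\omega-[\omega]|^2\le\eta^2$.

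For each such value $v$, let $\varphi_v(z)$ be $\langle v,u(z)\rangle$ clipped to $[-\tau,\tau]$. The variable $\langle\omega,u(z)\rangle$ is centered Gaussian with variance at most $n^2$. For $\tau=Cn\sqrt{\log n}$ with $C$ large enough, clipping changes it by at most $\eta$ in $L^2$. Since clipping is 1-Lipschitz, Minkowski's inequality gives
$$
\big(\mathbb E_\omega|P\varphi_{[\omega]}-\langle\omega,Pu\rangle|^2\big)^{1/2}\le2\eta .\tag{7}
$$

Prepare a finite register in the state $\sum_v\sqrt{p_v}\,|v\rangle$, where $p_v=\Pr([\omega]=v)$. Consider the following unitary, which makes two queries. It applies $U$ to an auxiliary register. Controlled on $(v,z)$, it then rotates an extra qubit so that the amplitude of $|0\rangle$ becomes $\varphi_v(z)/\tau$. Finally it applies $U^\dagger$.

The zero block of this unitary is the diagonal matrix $H$ with entries $P\varphi_v/\tau$. By Fact 2, $O(\tau)$ queries produce a unit vector whose inner product with
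$$
|0\rangle\otimes\sum_v\sqrt{p_v}\,e^{iP\varphi_v}|v\rangle
$$
has real part at least $1-\eta$. The two vectors are thus within distance $\sqrt{2\eta}$.

Embed the finite register isometrically in $L^2(\mathbb R^N)$ by $|v\rangle\mapsto\psi\,\mathbf 1\{[\omega]=v\}/\sqrt{p_v}$. By (7), the displayed register state is mapped to within $2\eta$ of $\psi(\omega)e^{i\langle\omega,Pu\rangle}$.

Let $Y$ be the outcome of the measurement on the finite register defined by this embedding, followed by the Fourier transform and a measurement of position. This measurement does not depend on $P$. The Fourier transform of $\psi(\omega)e^{i\langle\omega,Pu\rangle}$ has squared modulus proportional to $\exp(-2n^2|y-Pu|^2)$, which is the required Gaussian density.

The total variation distance between the outcome laws of two unit vectors is at most the distance between the vectors. Here that distance is at most $\sqrt{2\eta}+2\eta<1/10$. $\square$

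### B.2 Proof for Lemma 2

We compare two random halves of a list of vectors, as in uniform sampling for matrix approximation (Cohen et al., 2015). Draw $2n$ independent points $y_j^+,y_j^-$ from $P$ and independent uniform signs $\rho_j$. Set $z_j'=y_j^{\rho_j}$ and $z_j=y_j^{-\rho_j}$, which gives the correct joint law. Condition on the points $y_j^\pm$.

By Fact 1, write $b(y_j^\pm)=\widetilde At_j^\pm$ with $t_j^\pm\in\mathbb R^{2n}$, $|t_j^\pm|\le1$ and $\ell(\widetilde A)\le\gamma$. This factorization is used only in the analysis. Let $V'$ and $V$ be the $2n\times n$ matrices with columns $t_j^{\rho_j}$ and $t_j^{-\rho_j}$, respectively. The matrix
$$
\Sigma=VV^\top+V'V'^\top+\lambda I
$$
does not depend on $\rho$. Put $s_j^\pm=\Sigma^{-1/2}t_j^\pm$ and $X_j=s_j^+(s_j^+)^\top-s_j^-(s_j^-)^\top$. Since $|s_j^\pm|^2\le1/\lambda$,
$$
\sum_jX_j^2\preceq\frac2\lambda\sum_j\big\{s_j^+(s_j^+)^\top+s_j^-(s_j^-)^\top\big\}\preceq\frac2\lambda I .
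$$
By Fact 3, $\sum_j\rho_jX_j\preceq I/2$ outside an event of probability at most $2ne^{-\lambda/16}=(2n)^{-2}$. On the exceptional event, we use $K(X)\le\|X\|\le nD_1$. This contributes at most $\gamma^2/4$ to $\mathbb EK(X)^2$.

Outside that event, $V'V'^\top-VV^\top\preceq\Sigma/2$, which rearranges to
$$
V'V'^\top\preceq3VV^\top+\lambda I .
$$
Hence $V'$ is the product of the block matrix $[\sqrt3\,V,\ \sqrt\lambda\,I]$ and a contraction. In other words,
$$
V'=VQ_1+Q_2,\qquad\|Q_1\|_{\rm op}\le\sqrt3,\qquad\|Q_2\|_{\rm op}\le\sqrt\lambda,
$$
where $Q_1$ and $Q_2$ do not depend on $\sigma$.

Let $V_0$ be the matrix whose columns are the vectors $v_i$ chosen from the first split. Both $\widetilde AV$ and $AV_0$ send the $i$th basis vector to $b(z_i)$, so they are equal. Therefore
$$
X=\widetilde AV'\sigma=A(V_0Q_1\sigma)+\widetilde AQ_2\sigma .
$$
Use $V_0Q_1\sigma$ as a candidate in the minimization that defines $K(X)$. By (1),
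$$
\mathbb E_\sigma K(X)^2\le\mathbb E_\sigma\|\widetilde AQ_2\sigma\|^2+\kappa\,\mathbb E_\sigma|V_0Q_1\sigma|^2\le\frac\pi2\lambda\gamma^2+3\kappa\sum_i|v_i|^2 .
$$
Finally, $\sum_i|v_i|^2\le\#\{i:z_i\in Z'\}$, and this count has expectation $nP(Z')$. Since $\pi\lambda/2+1/4\le2\lambda$, the lemma follows. $\square$

### B.3 Proof for Lemma 4

Constants here depend on $d$ and $s$. For the lower bound, choose $q$ points at mutual distance at least $cq^{-1/d}$. Disjoint smooth bumps of height $c'q^{-s/d}$ centered at these points, with arbitrary signs, sum to a function in the unit Hölder ball. Matching the signs of the bumps to any given coloring yields $D_q\ge c'q^{1-s/d}$.

For the upper bound, we use iterated rounding in the manner of Beck and Fiala (1981). Let $p$ be the dimension of the space of polynomials of degree less than $s$. Given $m\le q$ points $z_i$, start from the fractional coloring $x=0\in[-1,1]^m$. Call a coordinate free if it lies in $(-1,1)$.

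Suppose that $k\ge2p$ coordinates are free. Partition $[0,1]^d$ into $t^d$ congruent cubes, where $t=\lfloor(k/2p)^{1/d}\rfloor$. Consider increments $\Delta$ supported on the free coordinates such that $\sum_i\Delta_i\delta_{z_i}$ annihilates every piecewise polynomial of degree less than $s$ on this partition. This imposes at most $pt^d\le k/2$ linear equations. An extreme point of the polytope of admissible vectors $x+\Delta\in[-1,1]^m$ therefore has at most $k/2$ free coordinates. Move to such a point.

Each $f$ in the class is uniformly within $Ct^{-s}$ of a piecewise polynomial, and $|\Delta_i|\le2$. The move thus changes $\sum_ix_i\delta_{z_i}$ by at most $Ck^{1-s/d}$ in norm. After at most $\log_2q$ moves, fewer than $2p$ coordinates are free, and rounding them costs at most $4p$. Summing these costs proves the bound. $\square$
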